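# A sweeping method for the $P_*(\kappa)$-linear complementarity problem over symmetric cones with one non-Cartesian second-order cone block

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cartesian $P_*(\kappa)$-property represents each block of a symmetric cone by a single inner product. A weaker property is studied here, in which selected blocks contribute the eigenvalues of the Jordan product instead. The solution set may then be disconnected. Suppose that one second-order cone is selected, and that either the pair of identity elements is feasible or the property holds with a given positive modulus. It is shown that the problem can be solved to accuracy $\epsilon$ with a number of Cartesian interior-point iterations polynomial in $\kappa$, the input length and $\log(1/\epsilon)$. The restriction to one such block is sharp. If two blocks of rank at least two, or one of rank at least three, are selected and an orthant is adjoined, the problem is PPAD-hard for every $\kappa>0$.

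**Key words:** Linear complementarity problem, symmetric cone, $P_*(\kappa)$-property, polynomial complexity, PPAD.

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_N$ be a product of simple Euclidean Jordan algebras of ranks $r_1,\dots,r_N$. Denote its dimension, rank, identity and cone of squares by $n$, $r$, $e$ and $\mathcal K$. Given a linear map $\mathcal A:\mathcal J\to\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) reads

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad \langle x,s\rangle=0 .$$

For $\kappa\ge0$ put $K=1+4\kappa$ and $\psi(\tau)=\max\{\tau,K\tau\}$. The Cartesian $P_*(\kappa)$-property is the inequality $\sum_j\psi(\langle x^{(j)},[\mathcal Ax]^{(j)}\rangle)\ge0$ for all $x$. It does not look inside a block, and on a simple algebra it is the same as monotonicity.

To go further, choose a set $\mathcal R$ of blocks, called *resolved*, and define

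$$\Psi(x,s)=\sum_{j\notin\mathcal R}\psi\big(\langle x^{(j)},s^{(j)}\rangle\big)+\sum_{j\in\mathcal R}\sum_{i=1}^{r_j}\psi\big(\lambda_i(x^{(j)}\circ s^{(j)})\big).$$

The map $\mathcal A$ is said to have the *$P_*(\kappa;\mathcal R)$-property with modulus $\eta\ge0$* if

$$\Psi(x,\mathcal Ax)\ge\eta\|x\|^2\quad\text{whenever } x^{(j)} \text{ and } [\mathcal Ax]^{(j)} \text{ operator commute for all } j\in\mathcal R. \tag{1}$$

When no modulus is mentioned, $\eta=0$. The *excess* of $\mathcal R$ is

$$\chi=\sum_{j\in\mathcal R}(r_j-1).$$

Excess zero gives the Cartesian property. Excess one means that exactly one second-order cone, of any dimension, is resolved. If every block is resolved and $\eta>0$, then (1) is a quantitative form of the $P$-property of Gowda and Song [9] and Gowda *et al.* [10].

The $P_*(\kappa)$-matrices, and the first interior-point method (IPM) for them, are due to Kojima *et al.* [14]. Faybusovich [8] treated the monotone SCLCP. Chen and Qi [3] introduced a Cartesian $P$-property in order to recover uniqueness, which the $P$-property does not provide. Luo and Xiu [15] then gave polynomial IPMs for the Cartesian $P_*(\kappa)$-SCLCP. Wang and Lesaja [18] and Kheirfam [13] proposed full Nesterov-Todd step methods with the iteration bound $\mathcal O(K\sqrt r\log(r\mu^0/\epsilon))$, where $\mu^0$ is the initial barrier parameter. (The threshold in [13, §4.3] violates inequality (33) of that paper for large $\kappa$, so the bound is used here as given in [18].) On the orthant, E.-Nagy and Végh [4] have since optimized $\kappa$ over rescalings, and Ma *et al.* [16] have obtained a square-root dependence on $\kappa$. All these IPMs concern problems with convex solution sets.

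Zhang and Yang [20] used bisection on a multiplier for globally uniquely solvable problems over a single second-order cone. Anagnostides *et al.* [2] used it for arbitrary affine variational inequalities over a ball. Neither method allows further blocks. In game theory, Adsul *et al.* [1] solved rank-one games by a one-parameter search, while Mehta [17] showed that two-parameter piecewise linear fixed point problems are PPAD-hard.

This paper determines how many blocks can be resolved before polynomial complexity is lost. As in [13], a point of the central path is supplied. It is taken to be $(e,e)$, which gives the following task.

**Problem (P).** Given rational $\kappa\ge0$, $\epsilon\in(0,1)$ and $\mathcal A$ with the $P_*(\kappa;\mathcal R)$-property, put $q=e-\mathcal Ae$. Find $x\in\mathcal K$ with $s=\mathcal Ax+q\in\mathcal K$ and $\langle x,s\rangle\le\epsilon$.

The main result is an algorithm for $\chi=1$. It solves (P) with polynomially many runs of a Cartesian IPM, the polynomial being in $\kappa$ and the input length (Theorem 2). With a given positive modulus it handles every $q$ (Theorem 1). Such problems can have several isolated solutions, and no polynomial method for them appears to have been published. The result is sharp: for $\chi\ge2$ and an adjoined orthant, (P) is PPAD-hard for every $\kappa>0$ (Theorem 3).

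The algorithm replaces the resolved block by a linear equation with two parameters. A general search over two parameters is intractable unless PPAD has polynomial algorithms, so the main work is to eliminate one of them. This is done by a sweep with cutting planes, whose length is controlled by the $P_*(\kappa)$ inequality.

Algebraic facts are collected in §2. The algorithm is described in §3 and analysed in §4, and §5 treats $\chi\ge2$.

## 2 Euclidean Jordan algebra

The following facts may be found in [7, 10]. The inner product is $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$, and $\|\cdot\|$ is its norm.

- The cone $\mathcal K$ is self-dual.
- The operator $L(x):y\mapsto x\circ y$ is self-adjoint. It is positive semidefinite exactly when $x\in\mathcal K$, and positive definite exactly when $x\in\operatorname{int}\mathcal K$.
- Two elements operator commute exactly when they share a Jordan frame.
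- A pair $x,s\in\mathcal K$ with $\langle x,s\rangle=0$ is called *complementary*. Such a pair operator commutes, and $x\circ s=0$.
- The function $\lambda_{\min}$ is concave, order preserving and 1-Lipschitz.
- A simple algebra of rank $k$ contains the real symmetric matrices $\mathbb S^k$ as a subalgebra with the same identity. For $k=2$ its cone is a second-order cone.

The letter $e$ denotes the identity of whichever algebra is under discussion. Data are rational in the standard coordinates of the simple algebras. Their total encoding length is $\ell\ge n$; it includes $\kappa$, the accuracy and any modulus. The symbol "poly" stands for a computable polynomial in $\ell$, which may differ between occurrences. Gaussian elimination on the form $y\mapsto\langle x,y^2\rangle$ decides in polynomial time whether a rational $x$ lies in $\mathcal K$, and otherwise yields a separating hyperplane.

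**Lemma 1** *Let $\xi,\sigma$ lie in a simple algebra of rank two, and let $t\xi+(1-t)\sigma=\alpha e$ with $0\le t\le1$. Then there is a Jordan frame with*

$$\xi=\lambda_{\max}(\xi)c_1+\lambda_{\min}(\xi)c_2,\qquad \sigma=\lambda_{\min}(\sigma)c_1+\lambda_{\max}(\sigma)c_2 .$$

*The eigenvalues of $\xi\circ\sigma$ are nonpositive if $\alpha=0$. They are also nonpositive if $\alpha\ge0$, $\lambda_{\min}(\xi)\le0$ and $\lambda_{\min}(\sigma)\le0$.*

**Proof:** One of $\xi,\sigma$ is a multiple of $e$ plus a nonpositive multiple of the other, which gives the frame. Let $\xi_i,\sigma_i$ be the coefficients of $c_i$, so that $t\xi_i+(1-t)\sigma_i=\alpha$. If $\xi_i\sigma_i>0$, then $\alpha\ne0$ and both factors have the sign of $\alpha$. One of the factors is a smallest eigenvalue, so this is impossible in both cases. ∎

### 2.1 The $P_*(\kappa;\mathcal R)$-property

The function $\psi$ is nondecreasing and subadditive. Hence the Cartesian $P_*(\kappa)$-property implies the $P_*(\kappa;\mathcal R)$-property for every $\mathcal R$. Moreover,

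$$\psi(g-G)\le Kg-G,\qquad \psi(\tau+g)\ge\psi(\tau)+g\qquad(g,G\ge0). \tag{2}$$

For $d\in\operatorname{int}\mathcal K$ put $\langle x,s\rangle_d=\langle d,x\circ s\rangle$. Call $\mathcal A$ *$d$-monotone* if $\langle x,\mathcal Ax\rangle_d\ge0$ for all $x$.

**Lemma 2** *Let $d$ have its eigenvalues in $[1,K]$, and let $d^{(j)}=e$ for $j\notin\mathcal R$. Then $\Psi(x,s)\ge\langle x,s\rangle_d$ for all $x,s$. In particular, every $d$-monotone map has the $P_*(\kappa;\mathcal R)$-property.*

**Proof:** In a resolved block write $x^{(j)}\circ s^{(j)}=\sum_i\lambda_ic_i$. Since $1\le\langle d,c_i\rangle\le K$, it follows that $\lambda_i\langle d,c_i\rangle\le\psi(\lambda_i)$. In the other blocks use $\tau\le\psi(\tau)$. ∎

**Lemma 3** *If $\mathcal A$ has the $P_*(\kappa;\mathcal R)$-property and $\eta>0$, then $\mathcal A+\eta I$ has it with modulus $\eta$. Every instance of* (P) *has an exact solution.*

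**Proof:** Adding $\eta x$ to $\mathcal Ax$ does not affect commutation with $x$, so the first claim follows from (2). In particular $\mathcal A+\eta I$ has the $P$-property: no $x\ne0$ operator commutes with its image while their product lies in $-\mathcal K$. By [10], the corresponding SCLCP is solvable for every constant term.

Let $(x,s)$ be a solution for the term $e-(\mathcal A+\eta I)e$. Applying (1) and (2) to $x-e$, whose image is $s-e$, gives $\operatorname{Tr}(x+s)\le Kr$. Any limit point as $\eta\to0$ solves the original problem. ∎

**Example.** Let $\mathcal J=\mathbb S^2$ be resolved, and take

$$\mathcal AX=X-36X_{22}E_{11},\qquad q=\begin{pmatrix}12&-1\\-1&0\end{pmatrix}.$$

For $d=\operatorname{diag}(1,325)$ the form $\langle X,\mathcal AX\rangle_d$ is positive definite, so (1) holds with $\kappa=81$ and some $\eta>0$. Put $y=X_{22}$. Then $X$ is a solution exactly when it is the positive part of $36yE_{11}-q$. Solutions therefore correspond to the positive roots of

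$$y^2\big((36y-12)^2+4\big)=1 .$$

This quartic has one negative root and one root in each of $(0,\frac16)$, $(\frac16,\frac13)$ and $(\frac13,\frac12)$. Thus the problem has exactly three solutions.

## 3 A new parametrization and algorithm

Until Theorem 2 it is assumed that $\chi=1$, that (1) holds with $0<\eta\le1$, and that $q$ is arbitrary. Write $\mathcal K=\mathcal K_U\times\mathcal L$, where $\mathcal L$ is the resolved second-order cone, and partition

$$x=(u,\xi),\qquad \mathcal Ax+q=(v,\sigma).$$

The complementarity of $\xi$ and $\sigma$ is replaced by a linear equation with parameters $t\in[0,1]$ and $\alpha$:

$$u,v\in\mathcal K_U,\qquad\langle u,v\rangle=0,\qquad t\xi+(1-t)\sigma=\alpha e. \tag{3}$$

By Lemma 4 below, (3) has a unique solution $z(t,\alpha)$. At this solution define

$$a(t,\alpha)=\lambda_{\min}(\xi),\qquad b(t,\alpha)=\lambda_{\min}(\sigma),\qquad f=a-b .$$

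If $a=b=0$, then $z(t,\alpha)$ solves the SCLCP, by Lemma 1.

Let $T$ and $\Lambda$ be the bounds of Lemma 4. A number $\gamma\in[0,T]$ is called a *$\delta$-split* for $t$ if

$$\min\{a,b\}\le\delta\ \text{ for }\alpha\in[0,\gamma],\qquad \max\{a,b\}\ge-\delta\ \text{ for }\alpha\in[\gamma,T].$$

When $t$ is fixed it is dropped from the notation. Let $W$ be the affine set of all $x$ for which $t\xi+(1-t)\sigma$ is a multiple $\alpha(x)e$ of the identity. A point of $W$ is *admissible* if $u,v\in\mathcal K_U$, and *feasible* if in addition $\xi,\sigma\in\mathcal L$. Define the gap $g$, the cross gap $G$, and the cross gap $D$ along the curve $z$ by

$$g(x)=\langle u,v\rangle,\qquad G(x,x')=\langle u,v'\rangle+\langle u',v\rangle,\qquad D(\alpha,\alpha')=G\big(z(\alpha),z(\alpha')\big).$$

The function $G$ is affine in each argument and nonnegative on admissible pairs, and $G(x,x)=2g(x)$.

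Fix a rational tolerance $\delta\in(0,1)$ of length poly. Let $\mu_*$ and then $\omega$ be the largest powers of two with

$$5K^3\mu_*\le\eta\delta^2,\qquad \Lambda\omega\le\delta,\qquad16\Lambda^2\omega\le\mu_* , \tag{4}$$

and put $n_*=3+\lceil40K^5\log_2(T/\omega)\rceil$. The multiples of $\omega$ in $[0,T]$ are called *grid points*.

A procedure Test is constructed in Lemma 9. It is applied to grid points $\alpha<\gamma\le\alpha'$ with $D(\alpha,\alpha')\le\mu$, and has one of two outcomes:

- it *clears* $[\alpha,\gamma]$, which certifies that $\min\{a,b\}\le\delta$ there;
- it *finds* a feasible $p$ with $\alpha(p)\in[\alpha,\gamma]$ and $g(p)\le5K^2\mu$.

**Algorithm 1: Sweep($t$)**

1. Set $\alpha\leftarrow0$, $\mu\leftarrow8\Lambda^2$ and $i\leftarrow0$.
2. If $\alpha=T$ or $i=n_*$, return $\alpha$.
3. Choose a grid point $\alpha'>\alpha$ with $D(\alpha,\alpha')\le\mu$, such that $\alpha'=T$ or $D(\alpha,\alpha')\ge\mu/4$. On the first pass take $\alpha'=T$.
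4. If Test clears $[\alpha,\alpha']$, set $\alpha\leftarrow\alpha'$ and $i\leftarrow i+1$, and go to 2.
5. Otherwise bisect on $\gamma$. This gives a grid point $\gamma\in[\alpha,\alpha')$ such that Test finds a point $p$ for $[\alpha,\gamma+\omega]$, and either $\gamma=\alpha$ or Test clears $[\alpha,\gamma]$. Set $\alpha\leftarrow\gamma$.
6. If $\mu=\mu_*$, return $\alpha$. Otherwise set $\mu\leftarrow\mu/2$ and $i\leftarrow0$, and go to 2.

In the main algorithm, $\tilde f$ denotes a computed value with $|\tilde f-f|\le\delta$.

**Algorithm 2: The SCLCP of excess one**

1. If $\tilde f(0,0)\ge0$, return $z(0,0)$. If $\tilde f(1,0)<0$, return $z(1,0)$.
2. Set $(t^-,\gamma^-)\leftarrow(0,0)$ and $(t^+,\gamma^+)\leftarrow(1,0)$.
3. While $t^+-t^->\omega$, let $t=(t^-+t^+)/2$ and $\gamma=\mathrm{Sweep}(t)$. Let $(t,\gamma)$ replace $(t^-,\gamma^-)$ if $\tilde f(t,\gamma)<0$, and $(t^+,\gamma^+)$ otherwise.
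4. While $|\gamma^+-\gamma^-|>\omega$, let $\gamma$ be a grid point nearest to $(\gamma^-+\gamma^+)/2$. Let it replace $\gamma^-$ if $\tilde f(t^-,\gamma)<0$, and $\gamma^+$ otherwise.
5. Return $z(t^-,\gamma^-)$.

## 4 Analysis

The subproblems (3) are examined first. Estimates for the cross gap are then derived and used to prove that the two algorithms are correct and polynomial.

### 4.1 Basic results on the subproblems

**Lemma 4** *For $t\in[0,1]$ and real $\alpha,\beta$, there is exactly one point $z_\beta(t,\alpha)$ for which $u-\beta e$ and $v-\beta e$ are complementary and $t\xi+(1-t)\sigma=\alpha e$. Write $z=z_0$. There are computable powers of two $T,\Lambda\in[1,2^{\rm poly}]$ such that:*

*(i) $\max\{a(t,T),b(t,T)\}>0$ for all $t$;*

*(ii) for $t,\beta\in[0,1]$ and $\alpha\in[0,T]$, both $z_\beta$ and $\mathcal Az_\beta+q$ have norm at most $\Lambda$ and are $\Lambda$-Lipschitz in each of $t,\alpha,\beta$.*

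**Proof:** Allow an arbitrary right-hand side $y$ in place of $\alpha e$, and regard $q$ as variable. Let $B_t\xi$ be the value of $t\xi+(1-t)\sigma$ when $u=0$ and $q=0$. If $B_t\xi=0$, then Lemma 1 and (1) give $\xi=0$. So $\det B_t$ has no zero in $[0,1]$. It is a polynomial in $t$ of degree at most $n$ with rational coefficients of length poly. Such a polynomial has absolute value at least $2^{-\rm poly}$ on $[0,1]$, by [12]. Hence $\|B_t^{-1}\|\le2^{\rm poly}$.

Eliminate $\xi$, and put $\hat u=u-\beta e$ and $\hat v=v-\beta e$. This leaves the SCLCP

$$\hat u\in\mathcal K_U,\qquad\hat v=\mathcal M_t\hat u+\hat q\in\mathcal K_U,\qquad\langle\hat u,\hat v\rangle=0, \tag{5}$$

where $\hat q$ is a linear function of $(q,y,\beta)$ of norm at most $2^{\rm poly}$.

Given any $u$, choose $\xi$ to satisfy the linear equation with $q=0$ and $y=0$. By Lemma 1, inequality (1) applies and the resolved block contributes nothing positive. Therefore

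$$\sum_j\psi\big(\langle u^{(j)},[\mathcal M_tu]^{(j)}\rangle\big)\ge\eta\|u\|^2 . \tag{6}$$

In particular $\max_j\langle u^{(j)},[\mathcal M_tu]^{(j)}\rangle\ge\eta\|u\|^2/(KN)$. A continuous map with this uniform $P$-property on a product of closed convex sets defines a uniquely solvable variational inequality [6, Proposition 3.5.10]. Thus (5) has exactly one solution.

For the solutions belonging to two values of $\hat q$, every product $\langle\Delta\hat u^{(j)},\Delta\hat v^{(j)}\rangle$ is nonpositive. Then (6) gives $\eta\|\Delta\hat u\|\le K\|\Delta\hat q\|$. So for fixed $t$ the solution is $2^{\rm poly}$-Lipschitz in $(q,y,\beta)$, and it vanishes at $(0,0,0)$. A solution for $(t',y)$ is also the solution for $(t,\,y+(t-t')(\xi-\sigma))$. This proves (ii) once $T\le2^{\rm poly}$ is fixed.

For (i), let $x^0$ be the solution for $(q,y,\beta)=(0,e,0)$. The linear equation forces $\|x^0\|\ge2^{-\rm poly}$. Only the two products $\xi_i\sigma_i$ of the resolved block contribute to $\Psi(x^0,\mathcal Ax^0)$, so by (1) one of them is at least $2^{-\rm poly}$. Its factors are positive, because a convex combination of them equals 1. They are at most $2^{\rm poly}$, and hence at least $2^{-\rm poly}$. One of them is a smallest eigenvalue.

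For $\alpha\ge0$ the point $\alpha x^0$ is the solution for $(0,\alpha e,0)$, so $\|z(t,\alpha)-\alpha x^0\|\le2^{\rm poly}$ independently of $\alpha$. It follows that $\max\{a,b\}\ge2^{-\rm poly}\alpha-2^{\rm poly}$, which gives $T$. ∎

In what follows, a *call* is one run of a feasible IPM on a Cartesian $P_*(\kappa)$-SCLCP of length poly, from a given point of its central path to a gap of $2^{-\rm poly}$. A call takes $K\cdot{\rm poly}$ iterations [18].

**Lemma 5** *For rational $t\in[0,1]$ and $\alpha\in[0,T]$ of length poly, one call yields $z(t,\alpha)$ to any prescribed accuracy $2^{-\rm poly}$.*

**Proof:** The artificial problem of [14] is used. Let $u^*$ solve (5) with $\beta=0$. Choose $R\le2^{\rm poly}$ so large that $R\ge\|u^*\|$ and

$$y^0=R^2e-R\mathcal M_te-\hat q\in\operatorname{int}\mathcal K_U .$$

Consider the SCLCP on $\mathcal K_U\times\mathcal K_U$ with the affine map

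$$(u,y)\mapsto\big(\mathcal M_tu+y+\hat q,\ \ Re+R^3(y^0)^{-1}-u\big).$$

The point $(Re,y^0)$ lies on its central path with barrier parameter $R^3$, and $(u^*,0)$ is a solution. By subadditivity and (6), the sum of $\psi$ over the block products of its linear part is at least $\eta\|u\|^2$. So it has the Cartesian $P_*(\kappa)$-property.

Apply the same inequality and (2) to the difference between $(u^*,0)$ and a feasible point of gap $\epsilon'$. This gives $\eta\|u-u^*\|^2\le K\epsilon'$. The component $\xi$ is recovered from the linear equation. ∎

### 4.2 Properties of the cross gap

In this subsection and the next, $t$ is fixed. The first estimate adapts the boundedness argument of [14].

**Lemma 6** *Let $p$ be admissible. Suppose either that $\alpha=\alpha(p)$, or that $p$ is feasible, $\alpha\ge\alpha(p)$ and $\max\{a(\alpha),b(\alpha)\}\le0$. Then*

$$G(z(\alpha),p)+\eta\|z(\alpha)-p\|^2\le Kg(p).$$

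**Proof:** The difference $z(\alpha)-p$ satisfies $t\Delta\xi+(1-t)\Delta\sigma=(\alpha-\alpha(p))e$. In the second case, $\lambda_{\min}(\Delta\xi)\le a(\alpha)\le0$ and $\lambda_{\min}(\Delta\sigma)\le b(\alpha)\le0$. In both cases Lemma 1 shows that (1) applies and that the resolved block contributes nothing positive.

Every other block contributes $\psi(g_j-G_j)\le Kg_j-G_j$, where $g_j\ge0$ and $G_j\ge0$ are its shares of $g(p)$ and $G(z(\alpha),p)$. Summing gives the claim. ∎

**Lemma 7**

*(i) If $p$ is admissible and $\alpha$ lies between $\alpha(p)$ and $\alpha'$, then*

$$G(z(\alpha),p)\le K\max\{g(p),\,G(p,z(\alpha'))\}.$$

*(ii) If $\alpha=(1-\theta)\alpha_1+\theta\alpha_2$ with $0\le\theta\le1$, then*

$$D(\alpha_1,\alpha)\le K\theta D(\alpha_1,\alpha_2),\qquad D(\alpha,\alpha_2)\le K(1-\theta)D(\alpha_1,\alpha_2).$$

*(iii) If $p$ is feasible, $\alpha(p)<\alpha_1<\alpha_2\le\alpha'$ and $\max\{a(\alpha'),b(\alpha')\}\le0$, then*

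$$D(\alpha_1,\alpha_2)\le K^3g(p)\,\frac{\alpha_2-\alpha_1}{\alpha_1-\alpha(p)} .$$

**Proof:** Let $\alpha=(1-\theta)\alpha(p)+\theta\alpha'$. The first case of Lemma 6, applied to the admissible point $(1-\theta)p+\theta z(\alpha')$, gives

$$(1-\theta)G(z(\alpha),p)+\theta D(\alpha,\alpha')\le K(1-\theta)\big[(1-\theta)g(p)+\theta G(p,z(\alpha'))\big]. \tag{7}$$

For $\theta<1$, drop the second term and divide by $1-\theta$. This proves (i). With $p=z(\alpha_1)$ and $\alpha'=\alpha_2$ it proves the first inequality of (ii). Both statements are trivial for $\theta=1$. The second inequality of (ii) follows by symmetry.

In (iii), the second case of Lemma 6 gives $G(p,z(\alpha'))\le Kg(p)$. Taking $\alpha=\alpha_1$ in (7) and dropping the first term, it is obtained that

$$D(\alpha_1,\alpha')\le K^2g(p)\,\frac{\alpha'-\alpha_1}{\alpha_1-\alpha(p)} .$$

By (ii), $D(\alpha_1,\alpha_2)\le K\frac{\alpha_2-\alpha_1}{\alpha'-\alpha_1}D(\alpha_1,\alpha')$. Combining the two bounds proves (iii). ∎

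The gap $g$ need not be convex. The next lemma shows that its gradient $G(\cdot,p)$ nevertheless separates a point $p$ of large gap from a whole arc of the curve $z$.

**Lemma 8** *Let $\alpha_1<\alpha_2$, $z^i=z(\alpha_i)$ and $D(\alpha_1,\alpha_2)\le\mu$. Let $p$ be admissible, with $\alpha(p)\in[\alpha_1,\alpha_2]$ and $G(p,z^1)+G(p,z^2)\le3K\mu$. Then*

$$G(z(\alpha),p)\le g(p)+4K^2\mu\qquad\text{for all }\alpha\in[\alpha_1,\alpha_2].$$

**Proof:** The point $p'=(1-1/K)z^1+p/K$ is admissible, and

$$g(p')\le\frac{g(p)}{K^2}+3\mu,\qquad G(p',z^1)\le3\mu,\qquad G(p',z^2)\le4\mu .$$

Each $\alpha\in[\alpha_1,\alpha_2]$ lies between $\alpha(p')$ and one of the $\alpha_i$. By Lemma 7(i),

$$\frac1K\,G(z(\alpha),p)\le G(z(\alpha),p')\le K\Big(\frac{g(p)}{K^2}+4\mu\Big).$$

Multiplying by $K$ gives the claim. ∎

### 4.3 The test and the sweep

The central-cut ellipsoid method [11, §3.2] is used in the following form. Let a convex set $C$ lie in a known ball of radius $2^{\rm poly}$, in dimension at most $n$. Let an oracle, given a rational point, either accept it or return a linear inequality that is valid on $C$ and violated by the point. Then, with poly oracle queries and poly further bit operations, the method reaches an accepted point or shows that $C$ contains no ball of a prescribed radius $2^{-\rm poly}$.

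**Lemma 9** *Let $t$ and $\mu>0$ have length poly, and let $\alpha_1<\gamma\le\alpha_2$ be grid points with $D(\alpha_1,\alpha_2)\le\mu$. With two calls and poly bit operations, one can either certify that $\min\{a,b\}\le\delta$ on $[\alpha_1,\gamma]$, or find a feasible $p$ with $\alpha(p)\in[\alpha_1,\gamma]$ and $g(p)\le5K^2\mu$.*

**Proof:** Since $B_t$ is invertible, $(u,\alpha)$ are coordinates on $W$. Take a ball of radius $2^{\rm poly}$ that contains the unit neighbourhood of every $z(\alpha)$ with $0\le\alpha\le T$. From approximations of $z^i=z(\alpha_i)$, form a rational affine function $h$ that is within $\mu/2$ of $G(\cdot,z^1)+G(\cdot,z^2)$ on this ball.

At a point $p$, the oracle first checks four convex conditions: $p$ lies in the ball, $\alpha(p)\in[\alpha_1,\gamma]$, $p$ is feasible, and $h(p)\le2K\mu$. If one fails, a corresponding cut is returned. If all hold and $g(p)\le5K^2\mu$, then $p$ is accepted. In the remaining case the oracle returns

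$$G(x,p)\le g(p)+5K^2\mu, \tag{8}$$

which $x=p$ violates because $G(p,p)=2g(p)$. In this case $p$ satisfies the hypotheses of Lemma 8.

Suppose that $\min\{a(\alpha),b(\alpha)\}>\delta$ for some $\alpha\in[\alpha_1,\gamma]$. Then $z(\alpha)$ satisfies:

- the constraints $\xi,\sigma\in\mathcal L$ with slack $\delta$;
- the constraint $h\le2K\mu$ with slack $\mu/2$, by Lemma 7(ii);
- every inequality (8) with slack $\mu$, by Lemma 8.

All functions involved are $2^{\rm poly}$-Lipschitz. By Lemma 4(ii), for some $\beta=2^{-\rm poly}$ the point $z_\beta(t,\alpha)$ retains half of these slacks. Its components $u$ and $v$ have smallest eigenvalue at least $\beta$.

Let $C$ consist of the points of $W$ that lie within a sufficiently small distance $2^{-\rm poly}$ of $z_\beta(t,\alpha)$ and satisfy $\alpha(x)\in[\alpha_1,\gamma]$. Every cut is valid on $C$. Since $\gamma-\alpha_1\ge\omega$, the set $C$ contains a ball of radius $2^{-\rm poly}$. Hence the ellipsoid method reaches an accepted point within its polynomial limit. If it does not, no such $\alpha$ exists. ∎

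**Lemma 10** *For $t$ of length poly, Algorithm 1 returns a $2\delta$-split for $t$. It uses $K^5\,{\rm poly}$ calls and $K^5\,{\rm poly}$ further bit operations.*

**Proof:** Consider step 3 first. Since $D\le2\Lambda^2$, the choice $\alpha'=T$ is allowed on the first pass. On later passes, compute values $\tilde D$ within $\mu/8$ of $D$. If $\tilde D(\alpha,T)\le\mu/2$, take $\alpha'=T$. Otherwise bisection gives a grid point $\alpha'>\alpha$ with

$$\tilde D(\alpha,\alpha'-\omega)\le\mu/2<\tilde D(\alpha,\alpha').$$

The function $D(\alpha,\cdot)$ is $2\Lambda^2$-Lipschitz, so (4) gives $\mu/4\le D(\alpha,\alpha')\le\mu$.

There are poly values of $\mu$, and at most $n_*$ passes for each. This gives the stated cost.

Concavity of $\lambda_{\min}$ gives $ta(0)+(1-t)b(0)\le0$. So the condition $\min\{a,b\}\le\delta$ on $[0,\alpha]$ holds initially, and steps 4 and 5 preserve it. It remains to show that $\max\{a,b\}\ge-2\delta$ on $[\alpha,T]$ at termination. There are three cases.

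*The algorithm stops with $\alpha=T$.* Then Lemma 4(i) applies.

*It stops in step 6.* The last point found has $g(p)\le5K^2\mu_*$ and $\alpha(p)\le\alpha+\omega$. Let $\alpha'\ge\alpha(p)$ satisfy $\max\{a(\alpha'),b(\alpha')\}\le0$. Lemma 6 and (4) give $\|z(\alpha')-p\|\le\delta$, and since $p$ is feasible, $a(\alpha')\ge-\delta$. Hence $\max\{a,b\}\ge-\delta$ on $[\alpha+\omega,T]$. The claim follows from $\Lambda\omega\le\delta$.

*It stops with $i=n_*$ and $\alpha<T$.* Then $\mu$ has been halved at least once. Let $\alpha_0<\cdots<\alpha_{n_*}=\alpha$ be the positions taken for the current $\mu$. The point $p$ found for the previous value $2\mu$ satisfies

$$g(p)\le10K^2\mu,\qquad 0\le\alpha(p)\le\alpha_0+\omega\le\alpha_2-\omega .$$

Suppose that $\max\{a(\alpha'),b(\alpha')\}\le0$ for some $\alpha'\ge\alpha$. For $2\le k<n_*$, Lemma 7(iii) gives

$$\frac\mu4\le D(\alpha_k,\alpha_{k+1})\le10K^5\mu\,\frac{\alpha_{k+1}-\alpha_k}{\alpha_k-\alpha(p)} .$$

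Thus $\alpha_k-\alpha(p)$ grows by a factor of at least $1+1/(40K^5)$ at each step. Consequently

$$\alpha-\alpha(p)\ge\omega\Big(1+\frac1{40K^5}\Big)^{n_*-2}>T,$$

which is impossible. So $\max\{a,b\}>0$ on $[\alpha,T]$. ∎

### 4.4 Complexity bound

**Theorem 1** *Let $\chi=1$, let $\mathcal A$ have the $P_*(\kappa;\mathcal R)$-property with a given modulus $\eta>0$, and let $q$ be arbitrary. For $0<\epsilon<1$, Algorithm 2 with $\delta=\epsilon/24$ yields a rational $x$ such that*

$$\|x-\hat x\|\le\epsilon,\qquad\|\mathcal Ax+q-\hat s\|\le\epsilon$$

*for some complementary pair $(\hat x,\hat s)$. It uses $K^5\,{\rm poly}$ calls and $K^5\,{\rm poly}$ further bit operations.*

**Proof:** The cost follows from Lemmas 5 and 10. It is shown that the returned point $z$ satisfies, in the frame of Lemma 1,

$$|\min\{\xi_i,\sigma_i\}|\le8\delta,\qquad i=1,2. \tag{9}$$

If $z(0,0)$ is returned in step 1, then $\sigma=0$ and $a\ge-\delta$. If $z(1,0)$ is returned, then $\xi=0$ and $b\ge-\delta$. In both cases (9) holds.

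Otherwise, note that $b=\alpha$ for $t=0$ and $a=\alpha$ for $t=1$. So $0$ is a $0$-split for both values. By Lemma 10, $\gamma^\pm$ is a $2\delta$-split for $t^\pm$ throughout step 3. At the end of that step $\Lambda(t^+-t^-)\le\delta$. Then both $\gamma^-$ and $\gamma^+$ are $3\delta$-splits for $t^-$, and every $\alpha$ between them satisfies

$$\min\{a,b\}\le3\delta,\qquad\max\{a,b\}\ge-3\delta\qquad\text{at }(t^-,\alpha).$$

In addition, $f(t^-,\gamma^-)\le\delta$ and $f(t^-,\gamma^+)\ge-3\delta$. Step 4 preserves these two inequalities, so it ends with $|f(t^-,\gamma^-)|\le5\delta$. Hence $|a|,|b|\le8\delta$ at the returned point, and (9) follows from Lemma 1.

Subtract $\sum_i\min\{\xi_i,\sigma_i\}c_i$ from both $\xi$ and $\sigma$. This gives a complementary pair and moves each by at most $12\delta=\epsilon/2$. A sufficiently accurate approximation $x$ of $z$ is supplied by Lemma 5. ∎

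**Theorem 2** *For $\chi=1$, Problem* (P) *can be solved with $K^5\,{\rm poly}$ calls, hence $K^6\,{\rm poly}$ interior-point iterations, and $K^5\,{\rm poly}$ further bit operations.*

**Proof:** Put $\theta=\epsilon/(10Kr^2)$, $\eta=\theta/(100Kr)$ and $\delta=\theta/100$. By Lemma 3, Algorithm 2 applies to $\mathcal A+\eta I$ with the constant term $e-(\mathcal A+\eta I)e$. Let $z=(u,\xi)$ be the point returned, and let $s=(v,\sigma)$ be its slack in this problem.

Apply (1) to $z-e$, whose image is $s-e$. By (2), the blocks of $\mathcal K_U$ contribute at most $K(r-2)-\operatorname{Tr}(u+v)$. Let $m_i$ and $M_i$ be the smaller and the larger of $\xi_i,\sigma_i$. By (9), $|m_i|\le\frac12$. Separating the cases $M_i\ge1$ and $M_i<1$ shows that

$$\psi\big((1-m_i)(1-M_i)\big)\le3K-M_i/2 .$$

Therefore $\operatorname{Tr}(u+v)+(M_1+M_2)/2\le3Kr$, which gives $\|z\|+\|s\|\le8Kr$.

The complementary pair constructed in the proof of Theorem 1 thus satisfies $\|\hat x\|+\|\hat s\|\le9Kr$. Since $\mathcal Az+q=s-\eta(z-e)$, the points $z$ and $\mathcal Az+q$ lie within $12\delta+9Kr\eta<\theta/4$ of $\hat x$ and $\hat s$, respectively. Compute a rational $x$ for which both distances are at most $\theta/2$, and output $x'=(1-\theta)x+\theta e$.

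Because $\mathcal Ae+q=e$,

$$x'=(1-\theta)\hat x+y,\qquad\mathcal Ax'+q=(1-\theta)\hat s+y',$$

where $y$ and $y'$ are within $\theta/2$ of $\theta e$. They lie in $\mathcal K$ and have norm at most $\theta r$. So $x'$ and its slack lie in $\mathcal K$, and their inner product is at most $9Kr^2\theta+r^2\theta^2\le\epsilon$. ∎

**Corollary 1** *Over the product of an orthant and one second-order cone, with all blocks resolved, Problem* (P) *is solvable in time polynomial in $\kappa$ and $\ell$.*

**Proof:** The subproblems (5) are then rational LCPs with $P_*(\kappa)$-matrices. These are solvable in time polynomial in $\kappa$ and their length [14]. ∎

## 5 The case of excess at least two

Fix a rational $\kappa>0$. Notation in this section is independent of §3 and §4.

Mehta [17, Theorem 14] proved that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with sums, maxima, rational constants and multiplication by rational constants. Here poly refers to the length of this circuit. As in [5], it suffices to find a rational $p$ with $\|p-F(p)\|_\infty\le\epsilon_0$ for a suitable $\epsilon_0=2^{-\rm poly}$. Indeed, minimizing this residual over a linear piece of $F$ containing $p$ is a linear program, whose value is either zero or larger than $\epsilon_0$.

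The circuit is encoded by complementarity conditions, as in [17]. Write it as

$$w_k(p)=\max\{0,\,(Cw(p)+Ep+c)_k\},\qquad F(p)=Hw(p),$$

with $C$ strictly lower triangular. After multiplying $w_k$ by the $k$th power of a small rational number, it may be assumed that $\|C\|,\|E\|\le\frac14$. Choose a rational $\gamma>0$ of length poly with $\gamma(K+1)\|H\|\le\frac14$, and put

$$h=\min\Big\{1,\frac{(K-1)\gamma\epsilon_0}4\Big\},\qquad c_1=\frac{2(K+1)}{K-1},\qquad c_2=\frac{2K}{K-1}.$$

The instance has an orthant part and a matrix part. The orthant variables are $w$ and $m^\pm\in\mathbb R^2$, with slacks $w'$ and $n^\pm$. The matrix part is $\mathbb S^2\times\mathbb S^2$ or $\mathbb S^3$. In the first case its variables and slacks are

$$X_i=\begin{pmatrix}a_i&y_i\\y_i&\tau_i\end{pmatrix},\qquad S_i=\begin{pmatrix}\lambda_i&\sigma_i\\\sigma_i&\omega_i\end{pmatrix},\qquad i=1,2.$$

In the second case these are the principal submatrices of $X,S\in\mathbb S^3$ on the indices $\{i,3\}$. Then $\tau_1=\tau_2$ and $\omega_1=\omega_2$, and the equation $S_{12}=0$ is added.

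With $\nu_i=y_i-1$ and a small parameter $\rho>0$, define $s=\mathcal Ax+q$ by

$$\begin{aligned}
\lambda_i&=1+c_1\nu_i,\qquad\omega_i=(\tau_i-1)/\rho,\\
\sigma_i&=-1-c_2(a_i-1)+\nu_i+\gamma(\nu-Hw)_i-m_i^-+m_i^+,\\
w'&=(I-C)w-E\nu-hc,\\
n_i^-&=(K+1)\nu_i,\qquad n_i^+=(K+1)(h-\nu_i).
\end{aligned} \tag{10}$$

Let $d$ be the diagonal element with entry $K$ at the positions of $a_1,a_2$ and entry 1 elsewhere.

**Lemma 11** *The map $\mathcal A$ is $d$-monotone. There is a computable $\rho=2^{-\rm poly}$ with the following property. Let $x,s\in\mathcal K$ satisfy $\|s-\mathcal Ax-q\|\le\rho^2$ and $\langle x,s\rangle\le\rho^2$, with $S_{12}=0$ in the case of $\mathbb S^3$. Then the projection $p$ of $\nu/h$ onto $[0,1]^2$ satisfies $\|p-F(p)\|_\infty\le\epsilon_0$.*

**Proof:** In $\langle x,s\rangle_d$ the products $a_i\lambda_i$ have weight $K$ and the products $y_i\sigma_i$ have weight $K+1$. Since $Kc_1=(K+1)c_2$, the terms $a_iy_i$ cancel in $\langle x,\mathcal Ax\rangle_d$. So do the terms containing $m^\pm$. What remains is at least

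$$2\|y\|^2+\tfrac34\|w\|^2-\tfrac12\|y\|\|w\|\ge0 .$$

In the rest of the proof, implied constants are at most $2^{\rm poly}$ and independent of $\rho$. From $n^\pm\ge0$ and $\omega_i\ge0$ it follows, for small $\rho$, that

$$\nu=hp+\mathcal O(\rho),\qquad\tfrac12\le\lambda_i\le\mathcal O(1),\qquad\tau_i\ge\tfrac12 .$$

For each matrix block, with $i$ ranging over the indices belonging to it,

$$\langle X,S\rangle=\sum_i\lambda_i\Big(a_i-\frac{y_i^2}\tau\Big)+\sum_i\frac{(\lambda_iy_i+\tau\sigma_i)^2}{\lambda_i\tau}+\tau\Big(\omega-\sum_i\frac{\sigma_i^2}{\lambda_i}\Big).$$

By Schur complements all terms are nonnegative, so each is at most $\rho^2$. Hence $\sigma_i=\mathcal O(1)$, then $\omega=\mathcal O(1)$, and then $\tau=1+\mathcal O(\rho)$. It follows that

$$a_i=(1+\nu_i)^2+\mathcal O(\rho),\qquad\sigma_i=-(1+c_1\nu_i)(1+\nu_i)+\mathcal O(\rho).$$

In every orthant pair the smaller member is at most $\rho$. Induction over the gates therefore gives $w=h\,w(p)+\mathcal O(\rho)$. Substitute these expressions into the second line of (10), and use $2c_2-c_1=2$ and $c_1-c_2=2/(K-1)$. The result is

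$$\gamma h\,(p_i-F_i(p))=m_i^--m_i^+-\frac{2h^2p_i^2}{K-1}+\mathcal O(\rho). \tag{11}$$

If $m_i^-\le\rho$, then (11) gives $p_i-F_i(p)\le\mathcal O(\rho)$. Otherwise $n_i^-\le\rho$, so $p_i=\mathcal O(\rho)$, and the same bound follows from $F_i\ge0$.

If $m_i^+\le\rho$, then (11) and the choice of $h$ give $p_i-F_i(p)\ge-\epsilon_0/2-\mathcal O(\rho)$. Otherwise $p_i=1-\mathcal O(\rho)$, and the same bound follows from $F_i\le1$. A sufficiently small $\rho$ gives the claim. ∎

A central starting point is now installed by adding a skew artificial column, in the manner of Ye *et al.* [19].

**Lemma 12** *With one more scalar variable, one can construct in polynomial time a $d$-monotone instance of* (P) *such that every answer to it yields a pair $(x,s)$ as in Lemma 11.*

**Proof:** Define $\hat x$ by $a_i=y_i=1$, $w=h\,w(0)$, $m^\pm=0$, $X_{12}=0$ in the case of $\mathbb S^3$, and a large value of $\tau_i$. Put $\hat s=\mathcal A\hat x+q$. Here $\lambda_i=1$, and $\omega_i$ grows with $\tau_i$. So for some $\tau_i\le2^{\rm poly}$ both $d\circ\hat x$ and $d\circ\hat s$ lie in $\mathcal K$.

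Choose $\zeta>0$ with $\zeta\langle e,\mathcal Ae\rangle_d\le\langle e,e\rangle_d$. For large $M$ put $\bar r=e-\zeta\mathcal Ae-\zeta q/M$, and consider

$$\tilde s=\zeta\mathcal A\tilde x+\theta\bar r+\zeta q/M,\qquad\theta'=1+\langle\bar r,e-\tilde x\rangle_d .$$

The new variable $\theta$ has slack $\theta'$ and weight 1. The linear part of this map is $d$-monotone, because the added terms cancel, and $(e,1)$ is mapped to $(e,1)$.

Take $\epsilon=M^{-4}$, and let $(\tilde x,\theta)$ be an answer. Below, implied constants are at most $2^{\rm poly}$ and independent of $M$. Put

$$\Gamma=\langle\tilde x,\tilde s\rangle_d+\theta\theta',\qquad\Theta=\operatorname{Tr}(\tilde x+\tilde s)+\theta+\theta' .$$

View the answer, its slack and the weights as block diagonal matrices $X$, $S$ and $D$. Then

$$|\Gamma|=|\operatorname{Tr}(DXS)|\le\|S^{1/2}DX^{1/2}\|_F\,\|X^{1/2}S^{1/2}\|_F\le\tfrac12K\Theta\sqrt\epsilon .$$

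Monotonicity between the answer and $(e,1)$ gives $\Theta\le\Gamma+\operatorname{Tr}d+1$. Hence $\Theta=\mathcal O(1)$ and $\Gamma=\mathcal O(M^{-2})$.

The point $(\hat x/M,0)$ has slack $(\zeta\hat s/M,\hat\theta')$ with $\hat\theta'\ge1-\mathcal O(1/M)\ge\frac12$. Also $\langle\tilde x,\hat s\rangle_d=\langle\tilde x,d\circ\hat s\rangle\ge0$, and likewise $\langle\hat x,\tilde s\rangle_d\ge0$. Monotonicity between this point and the answer gives

$$\theta/2\le\Gamma+\zeta\langle\hat x,\hat s\rangle_d/M^2=\mathcal O(M^{-2}).$$

Put $x=M\tilde x$ and $s=M\tilde s/\zeta$. Then $\|s-\mathcal Ax-q\|=\mathcal O(1/M)$ and $\langle x,s\rangle=\mathcal O(M^{-2})$. In the case of $\mathbb S^3$ the $(1,2)$ entry of $\bar r$ vanishes, so $S_{12}=0$. Some $M\le2^{\rm poly}$ therefore suffices. ∎

**Theorem 3** *Fix $\kappa>0$, a Euclidean Jordan algebra $\mathcal V$, and a set $\mathcal R$ of its simple blocks with $\chi\ge2$. Then Problem* (P) *over $\mathbb R^m\times\mathcal V$, with $m$ part of the input, is PPAD-hard.*

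**Proof:** The classes grow with $\kappa$, so $\kappa$ may be assumed rational. Either two resolved blocks have rank at least two, or one has rank at least three. So the resolved blocks contain a copy of $\mathbb S^2\times\mathbb S^2$ or of $\mathbb S^3$ whose diagonal units belong to a Jordan frame. Let $\mathcal J'$ be the subalgebra spanned by this copy, the rest of that frame and $\mathbb R^m$.

Place the instance of Lemma 12 on $\mathcal J'$, with $s=x$ and weight 1 on the unused idempotents. Extend its linear map by the identity on the orthogonal complement of $\mathcal J'$. The operator $L(d)$ is positive definite and preserves $\mathcal J'$, so the extension is $d$-monotone. By Lemma 2 it is an instance of (P), and by Lemma 3 it has an answer.

Let $\pi$ be the orthogonal projection onto $\mathcal J'$. By self-duality, $\pi$ maps $\mathcal K$ into the cone of $\mathcal J'$. For any answer $x$,

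$$\langle x,s\rangle=\langle\pi x,\pi s\rangle+\|x-\pi x\|^2 .$$

So $\pi x$ answers the smaller instance. Lemmas 12 and 11 then produce $p$ with $\|p-F(p)\|_\infty\le\epsilon_0$. ∎

## 6 Conclusion

A sweeping method was given for the $P_*(\kappa)$-SCLCP in which one second-order cone is exempt from the Cartesian condition. It requires either the feasible pair $(e,e)$ or a positive modulus, and its cost is polynomial in $\kappa$ and the input length, although the solution set may be disconnected. For Problem (P) with an adjoined orthant and fixed $\kappa>0$, excess one is the last tractable case unless PPAD has polynomial algorithms.

The method needs $\kappa$ as an input and uses the ellipsoid method, and no attempt was made to minimize the exponents. It remains open whether the factor $K^5$ in the reduction to the Cartesian problem can be replaced by a power of $\log K$.
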